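# Remote Outliers in Kernel Gradient Descent for Information Theoretic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum error entropy principle is often recommended for data with large outliers. We show that it does not reject them, however remote they are, and we determine the order of the resulting error. We consider kernel gradient descent, with or without regularization, for the Gaussian window and the entropy of any order $\alpha\ge1$. Suppose that the regular responses are bounded, the target lies in the unit ball of the reproducing kernel Hilbert space, and a small fraction $\varepsilon$ of the sample consists of sufficiently remote outliers. With suitable parameters, the outliers add $O(\varepsilon^{4\alpha/(3+r)})$ to the learning rate. Here $r\in(0,2]$ is an embedding exponent, and $r=2$ is admissible for every kernel. For large samples we give examples where no choice of bandwidth, regularization parameter or stopping time does better, even with knowledge of the target. In particular, the worst case for Rényi's quadratic entropy has exact order $\varepsilon^{8/5}$. The exponent is also sharp for each Sobolev kernel with the uniform design, under upper restrictions on the training time and the bandwidth.

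## 1 Introduction

In information theoretic learning, a predictor is judged by an entropy of its error. Consider the regression model
$$Y=f^*(X)+\text{noise},\qquad \mathbf E[Y|X]=f^*(X),$$
and let $p_E$ be the density of the error $E=Y-f(X)$ of a predictor $f$. The minimum error entropy (MEE) principle minimizes a kernel density estimate of Shannon's entropy or of Rényi's entropy,
$$H_1(f)=-\mathbf E[\log p_E(E)],\qquad H_\alpha(f)=\frac1{1-\alpha}\log\mathbf E[p_E(E)^{\alpha-1}],\quad\alpha>1.$$
See [6] for the estimators and [7, 9] for the learning theory of the quadratic case $\alpha=2$.

Hu, Wu and Zhou [11] analyzed two kernel gradient descent algorithms for $\alpha=2$. Their motivation was to learn nonlinear targets without giving up the robustness of MEE to outliers. Their theorems, however, assume bounded responses. They require the bandwidth $h$ to be large, put no upper limit on it, and leave its data-driven choice open.

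The aim of this paper is to find out how far such theorems extend to samples that do contain outliers. We study the case that looks easiest, where the outlying responses are very far from the regular ones. A pointwise method with a Gaussian window, such as maximum correntropy, ignores these points. MEE compares errors in pairs, so it cannot tell where a group of errors is located. Two outliers that are close to each other interact just as two regular points do. We show that a remote group of mass $\varepsilon$ enters the criterion with weight $\varepsilon^\alpha$ and contributes at most a multiple of $\varepsilon^\alpha h$ to the gradient.

One may hope to suppress this contribution by decreasing $h$. Our main construction is a single sample on which every bandwidth fails: for all $h>0$, every function near $f^*$ has larger empirical entropy than the zero function. A convergence theorem shows that the radius of this neighborhood has the largest possible order.

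Section 2 states the results and relates them to earlier work. The upper bound is proved in Section 3 and the lower bounds in Section 4.

## 2 Algorithms and main results

### 2.1 Kernel gradient descent algorithms and their error under outliers

Let $\mathcal X\subset\mathbb R^n$ be compact. Let $K$ be a Mercer kernel on $\mathcal X$ with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. Let $\rho$ be a probability measure on $\mathcal X\times[-1,1]$ with marginal $\rho_{\mathcal X}$ and regression function $f^*$. For functions on $\mathcal X$, the symbols $\mathbf E$, $\mathbf{var}$ and $\mathbf{cov}$ refer to $\rho_{\mathcal X}$. Since entropy is invariant under shifts, the error of $f$ is measured by $\mathbf{var}[f-f^*]$, as in [11].

The indices of the sample $\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, form two sets $I$ and $O$. The $N$ regular points, indexed by $I$, are drawn independently from $\rho$. The $k=m-N$ outliers, indexed by $O$, are arbitrary points of $\mathcal X\times\mathbb R$ and may depend on the regular points. We put $\varepsilon=k/m$ and assume $\varepsilon\le1/2$. The outliers are called *$A$-remote* if $|y_i|\ge A$ for all $i\in O$.

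For a function $f$ and a bandwidth $h>0$, write
$$f_{ij}=f(x_i)-f(x_j),\quad \xi_{ij}=y_i-y_j-f_{ij},\quad G_{ij}=\exp\Big(-\frac{\xi_{ij}^2}{2h^2}\Big),\quad p_i=\frac1m\sum_{j=1}^mG_{ij}.$$
Then $1/m\le p_i\le1$, and $p_i/(\sqrt{2\pi}h)$ is the Gaussian density estimate at the $i$th error. For $\alpha\ge1$ the empirical risk is
$$\mathcal R(f)=\frac{h^2}m\sum_{i=1}^m\Psi(p_i),\qquad \Psi(p)=\int_p^1u^{\alpha-2}\,du.\tag{1}$$
For fixed $h$ it is an increasing function of the empirical entropy of order $\alpha$. For $\alpha=2$ it is the risk of [11] plus a constant. Its gradient is
$$\nabla\mathcal R(f)=-\sum_{i,j}w_{ij}\xi_{ij}(K_{x_i}-K_{x_j}),\qquad w_{ij}=\frac{p_i^{\alpha-2}G_{ij}}{m^2}.\tag{2}$$

Let $\Lambda=2$ for $\alpha\ge2$ and $\Lambda=4$ for $1\le\alpha<2$. Given $\lambda\ge0$, the algorithm is
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(\nabla\mathcal R(f_t)+\lambda f_t\big),\qquad 0<\eta_t\le\frac1{\Lambda+\lambda}.\tag{3}$$
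For the Gaussian window this includes both algorithms of [11], with all the step sizes allowed there. We treat regularization and early stopping together through the *training time* $\tau$ of $f_{T+1}$, defined by
$$\frac1\tau=\lambda+\frac1{s_T},\qquad s_T=\sum_{t=1}^T\eta_t.$$

Let $\mu=\mathbf E[K_X]$ and $\Sigma=\mathbf E[(K_X-\mu)\otimes(K_X-\mu)]$. Put $\Sigma_\tau=\Sigma+\tau^{-1}\mathrm{Id}$ and
$$\|u\|_\tau^2=\langle u,\Sigma_\tau u\rangle_K=\mathbf{var}[u]+\tau^{-1}\|u\|_K^2 .$$
We describe the kernel by two exponents $q,r\in(0,2]$ such that, for all $\tau\ge1$ and $u\in\mathcal H_K$,
$$\mathcal N(\tau):=\operatorname{tr}(\Sigma\Sigma_\tau^{-1})\le c_q\tau^{q/2},\tag{4}$$
$$\|u-\mathbf Eu\|_\infty^2\le c_r\tau^{r/2}\|u\|_\tau^2.\tag{5}$$

Both conditions always hold with $q=r=2$. For $q<2$, the covering number condition of [11] implies (4); see [18]. Condition (5) says that $\|\Sigma_\tau^{-1/2}(K_x-\mu)\|_K^2\le c_r\tau^{r/2}$ for all $x$, so it implies (4) with $q=r$. It is a form of the interpolation condition of [18]. If $\rho_{\mathcal X}$ is uniform on $[0,1]^n$ and $\mathcal H_K$ embeds in the Sobolev space $H^s$ with $s>n/2$, the Gagliardo–Nirenberg inequality gives (5) with $r=n/s$.

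The effect of the outliers will be measured by
$$\omega_r=\varepsilon^{\frac{4\alpha}{3+r}}.$$

**Theorem 1.** *Let $\alpha\ge1$, and assume (4), (5) and $\|f^*\|_K\le1$. There are constants $C_1,C$, depending only on $\alpha,c_q,c_r$, with the following property. Let $0<\delta<1$, and run (3) with*
$$1\le\tau\le\Big(\frac m{\log(6/\delta)}\Big)^{\frac2{2+q}},\qquad C_1\tau^{\frac14}\le h\le\varepsilon^{-\alpha}\tau^{-\frac{2+r}4}.\tag{6}$$
*Then with confidence at least $1-\delta$, for every choice of $C_1h\sqrt{\log m}$-remote outliers,*
$$\mathbf{var}[f_{T+1}-f^*]\le C/\tau .$$
*In particular, if (6) can be satisfied, its largest admissible $\tau$ and $h=C_1\tau^{1/4}$ give*
$$\mathbf{var}[f_{T+1}-f^*]\le C\left\{\Big(\frac{\log(6/\delta)}m\Big)^{\frac2{2+q}}+\omega_r\right\}.\tag{7}$$

Condition (6) can be satisfied whenever $m$ is large and $\varepsilon$ is small. Our main result is that the term $\omega_r$ cannot be improved.

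**Theorem 2.** *Let $\alpha\ge1$ and $0<r\le2$. There are constants $c,C,\varepsilon_0>0$, depending only on $\alpha$ and $r$, with the following property. Suppose $k\ge2$, $\varepsilon\le\varepsilon_0$ and $m\omega_r\ge C\log m$. Then there is a pair $(K,\rho)$, depending only on $\varepsilon,\alpha,r$, that satisfies $\|f^*\|_K\le1$, (4) for every $q$ with $c_q=2$, and (5) with $c_r=8$. For every sufficiently large $A$ there is a random choice of $k$ $A$-remote outliers such that, with probability at least $1-C/(m\omega_r)$,*
$$\mathbf{var}[f-f^*]\ge c\,\omega_r\tag{8}$$
*for every function $f$ that satisfies $\mathcal R(f)\le\mathcal R(0)$ for at least one $h>0$. In particular, (8) holds for all iterates of (3), simultaneously for all $h$, $\lambda$, $\{\eta_t\}$ and $T$.*

The bound covers parameters chosen from the data or with knowledge of $\rho$. It also covers global minimizers of the regularized risk. The kernel in Theorem 2 is constructed for the purpose, so we next turn to kernels and designs fixed in advance.

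**Theorem 3.** *Let $\alpha\ge1$, and fix $(K,\rho_{\mathcal X})$ as in one of the following cases.*

(i) *Condition (4) holds and $\mathcal H_K$ contains a function of positive variance. Set $r=0$.*

(ii) *$\rho_{\mathcal X}$ is uniform on $\mathcal X=[0,1]^n$ and $\mathcal H_K=H^s$ with equivalent norms, where $s>n/2$. Set $r=q=n/s$.*

*There are constants $c,C,\varepsilon_0>0$ with the following property. Suppose $k\ge2$, $\varepsilon\le\varepsilon_0$ and $1/\omega_r\le\bar\tau\le cm/\log m$. Then there is a measure $\rho$ with marginal $\rho_{\mathcal X}$ and $\|f^*\|_K\le1$, which depends on $m$ and $k$ only through $\varepsilon$. For every sufficiently large $A$ there is a random choice of $k$ $A$-remote outliers such that, with probability at least*
$$1-\frac{C\bar\tau^{q/2}}{m\omega_r},$$
*the bound (8) holds simultaneously for all iterates of (3) with $\tau\le\bar\tau$ and $0<h\le A^{3/4}$.*

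For fixed $\varepsilon$ we may take $\bar\tau=cm/\log m$, and the probability then tends to one as $m\to\infty$. Within this range of parameters, a small fixed fraction of remote outliers can therefore destroy consistency for every nontrivial kernel and design.

### 2.2 Comparisons with the literature and discussions

The first term in (7) is the usual minimax rate without outliers [2, 19]. For $\alpha=2$, optimal rates of MEE gradient descent on uncontaminated data were obtained in [10] under conditions on a pairwise kernel. Our contribution is the second term and its sharpness.

If only the capacity condition (4) is imposed, the worst case is $r=2$. The second term is then $\varepsilon^{8/5}$ for the algorithms of [11] and $\varepsilon^{4/5}$ for Shannon's entropy. For a Gaussian kernel $K$ and the uniform design on a cube, every $r>0$ is admissible. Theorems 1 and 3(i) then identify the exponent $4\alpha/3$ up to an arbitrarily small loss.

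For a Sobolev kernel with the uniform design, Theorem 1 preserves the rate $m^{-2/(2+q)}$ as long as
$$k=O\Big(m^{1-\frac{3+q}{2\alpha(2+q)}}\Big).$$
If $k$ has larger order and $\varepsilon\le\varepsilon_0$, Theorem 3 shows that this rate is lost for all runs with $\tau=O(m^{2/(2+q)})$ and $h\le A^{3/4}$. For the Laplace kernel on an interval, the threshold is $m^{2/3}$ outliers for the quadratic entropy and $m^{1/3}$ for Shannon's entropy.

This loss is caused by the criterion. Deleting the outliers and applying Theorem 1 with $k=0$ removes the term $\omega_r$. Gradient descent for the pointwise correntropy loss, studied in [8, 14], deletes them automatically in the limit. For fixed $h$ and $T$, the contribution of each outlier to its gradient tends to zero as $A\to\infty$.

The closest work on the robustness of MEE that we know is [3]. It bounds the error of the minimizer in a scalar errors-in-variables model with arbitrarily large outliers. Rates under weak moment conditions appear in [12], and a trimmed version of MEE is proposed in [1]. Counting regular, mixed and outlying pairs separately is familiar from generalized S-estimators [4]. We are not aware of an earlier lower bound for MEE under remote contamination that holds for all bandwidths.

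It was shown in [7] that minimizing the error entropy need not recover $f^*$ when the noise depends on $X$. Our construction uses a quantitative form of this effect to exclude moderate bandwidths. The convergence theorems of [11, 14] restrict the bandwidth only from below, whereas (6) restricts it on both sides. Theorem 2 limits what any answer to the bandwidth selection problem of [11] can achieve on contaminated data.

We treat only the Gaussian window, and Theorem 1 requires $f^*\in\mathcal H_K$. The regular distributions in our lower bounds satisfy the approximation condition of [11] for every exponent $\beta\le1$. Their noise depends on $X$, as that paper allows. We do not claim the same exponents for noise independent of $X$.

## 3 Convergence of gradient descent with remote outliers

We prove Theorem 1 through a series of lemmas. In this section $C$ denotes constants depending only on $\alpha,c_q,c_r$. We write $\hat{\mathbf E}_J$ for the average over an index set $J$. A pair of indices is *mixed* if exactly one of them lies in $O$.

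The first lemma is also needed for the lower bounds. It combines a standard majorization argument with the implicit norm control of gradient descent; see [16] for a general treatment of such control.

**Lemma 4.** *For every sample and every $h>0$, the functional $\mathcal J(f)=\mathcal R(f)+\frac\lambda2\|f\|_K^2$ is nonincreasing along (3), and*
$$\mathcal R(f_{T+1})+\frac1{2\tau}\|f_{T+1}\|_K^2\le\mathcal R(0).\tag{9}$$

*Proof.* The quantity $-\log p_i$ is concave in the variables $\xi_{ij}^2/2$. The function $v\mapsto\Psi(e^{-v})$ has derivative $e^{-(\alpha-1)v}$, so it is concave and increasing. Hence $\mathcal R$ is concave in these variables, with partial derivatives $w_{ij}$. It follows that
$$\mathcal R(f+u)\le\mathcal R(f)+\langle\nabla\mathcal R(f),u\rangle_K+\frac12\sum_{i,j}w_{ij}u_{ij}^2.$$
We have $\sum w_{ij}=\frac1m\sum p_i^{\alpha-1}\le1$, and $w_{ij}\le m^{-2}$ if $\alpha\ge2$. So the last term is at most $\frac\Lambda2\|u\|_K^2$, and
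$$\mathcal J(f_{t+1})\le\mathcal J(f_t)-\frac{\eta_t}2\|\nabla\mathcal J(f_t)\|_K^2.$$
By the Cauchy–Schwarz inequality,
$$\|f_{T+1}\|_K^2\le s_T\sum_{t=1}^T\eta_t\|\nabla\mathcal J(f_t)\|_K^2\le2s_T\big(\mathcal J(0)-\mathcal J(f_{T+1})\big),$$
which is (9). □

We use Pinelis' inequality in the form given in [17, Lemma 2].

**Lemma 5.** *Let $Z_1,\dots,Z_N$ be independent copies of a Hilbert space valued random variable $Z$ with $\|Z\|\le M$. With confidence $1-\delta$,*
$$\Big\|\frac1N\sum_{i=1}^NZ_i-\mathbf EZ\Big\|\le\frac{2M\log(2/\delta)}N+\sqrt{\frac{2\mathbf E\|Z\|^2\log(2/\delta)}N}.$$

Let $\widehat{\mathbf{var}}$ and $\widehat{\mathbf{cov}}$ denote the empirical variance and covariance over $I$. Let $\hat\Sigma$ be the corresponding covariance operator on $\mathcal H_K$, so that $\|\hat\Sigma\|\le1$. Put
$$H=2(1-\varepsilon)^\alpha\hat\Sigma+\lambda\,\mathrm{Id},\qquad S=H+s_T^{-1}\mathrm{Id}=2(1-\varepsilon)^\alpha\hat\Sigma+\tau^{-1}\mathrm{Id}.$$

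**Lemma 6.** *Under (4) and the first condition in (6), with confidence $1-\delta$, all $u\in\mathcal H_K$ satisfy*
$$|\widehat{\mathbf{cov}}(y-f^*,u)|\le C\tau^{-1/2}\|u\|_\tau,\qquad C^{-1}\|u\|_\tau\le\|S^{1/2}u\|_K\le C\|u\|_\tau.\tag{10}$$

*Proof.* Apply Lemma 5, with $\delta/3$, to $Z=b\otimes\Sigma_\tau^{-1/2}(K_x-\mu)$ for each of $b=1$, $b=y-f^*(x)$ and $b=K_x-\mu$. In each case $\|Z\|\le4\sqrt\tau$ and $\mathbf E\|Z\|^2\le4c_q\tau^{q/2}$. Since $N\ge m/2$ and $\log(6/\delta)/m\le\tau^{-1-q/2}$, each deviation is at most $C\tau^{-1/2}$. With $\bar u=u-\mathbf Eu$, this gives
$$|\hat{\mathbf E}_I\bar u|+|\hat{\mathbf E}_I[(y-f^*)\bar u]|\le C\tau^{-1/2}\|u\|_\tau,\qquad|\hat{\mathbf E}_I\bar u^2-\mathbf{var}[u]|\le C\tau^{-1/2}\|u\|_K\|u\|_\tau.$$
The first claim follows because $|y-f^*|\le2$. Since $|\hat{\mathbf E}_I\bar u|\le2\|u\|_K$, we also get
$$|\widehat{\mathbf{var}}[u]-\mathbf{var}[u]|\le C\tau^{-1/2}\|u\|_K\|u\|_\tau\le\tfrac12\|u\|_\tau^2+C\tau^{-1}\|u\|_K^2.$$
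This proves the second claim, as $2^{-\alpha}\le(1-\varepsilon)^\alpha\le1$. □

The next lemma bounds the total contribution of the outliers. Its covering argument comes from the consistency theory of kernel regression estimates [5].

**Lemma 7.** *Suppose that $G_{ij}\le m^{-\alpha-2}$ and $G_{ij}|\xi_{ij}|\le hm^{-\alpha-2}$ for all mixed pairs. Then*
$$\sum_{(i,j)\notin I\times I}w_{ij}|\xi_{ij}|\le C\varepsilon^\alpha h.$$

*Proof.* We may assume $k\ge1$, so that $\varepsilon\ge1/m$. Since $w_{ij}\le G_{ij}/m$, the mixed pairs contribute at most $hm^{-\alpha-1}\le\varepsilon^\alpha h$.

For $i\in O$ we have $p_i\le2\varepsilon$, and therefore
$$w_{ij}\le\frac{(2\varepsilon)^{\alpha-1}}m\cdot\frac{G_{ij}}{mp_i}.$$
Divide $\mathbb R$ into intervals of length $h$. If the error $y_i-f(x_i)$ lies in an interval containing $l$ outlier errors, then $mp_i\ge e^{-1/2}l$. Summing interval by interval gives, for each $j\in O$,
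$$\sum_{i\in O}\frac{G_{ij}|\xi_{ij}|}{mp_i}\le e^{1/2}h\sum_{a\in\mathbb Z}\ \sup_{|v-a|\le1}|v|e^{-v^2/2}\le Ch.$$
It remains to sum over the $\varepsilon m$ indices $j\in O$. □

**Lemma 8.** *There is $C_0\ge1$, depending only on $\alpha,c_q,c_r$, with the following property. For each $R\ge1$ one can choose $C_1$ so that, under the hypotheses of Theorem 1 and on the event (10), every $f$ with $\|f-f^*\|_K\le R$ satisfies*
$$\nabla\mathcal J(f)=H(f-f^*)+\mathcal E(f),\qquad\|S^{-1/2}\mathcal E(f)\|_K\le C_0\tau^{-1/2}.$$

*Proof.* Put $B=4+2R$. Then $|\xi_{ij}|\le B$ on $I\times I$. If $C_1$ is large, mixed pairs satisfy $|\xi_{ij}|\ge\frac12C_1h\sqrt{\log m}$. Since $\max\{1,v\}e^{-v^2/2}\le e^{-v^2/4}$ for $v\ge0$, we can take $C_1\ge B^{3/2}$ so large that
$$\max\{G_{ij},\,G_{ij}|\xi_{ij}|/h\}\le m^{-\alpha-2}/B$$
for all mixed pairs. By Lemma 7, (5) and (6), the pairs outside $I\times I$ contribute to $\langle\nabla\mathcal R(f),u\rangle_K$ at most
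$$C\varepsilon^\alpha h\tau^{r/4}\|u\|_\tau\le C\tau^{-1/2}\|u\|_\tau$$
in absolute value.

For $i,j\in I$, both $G_{ij}$ and $p_i/(1-\varepsilon)$ lie in $[1-B^2/(2h^2),\,1+m^{-3}/B]\subset[\frac12,2]$. Hence
$$\Big|w_{ij}-\frac{(1-\varepsilon)^\alpha}{N^2}\Big|\,|\xi_{ij}|\le\frac C{N^2}\Big(\frac{B^3}{h^2}+\frac1{m^3}\Big)\le\frac{C\tau^{-1/2}}{N^2},$$
with $C$ independent of $R$. Up to an error $C\tau^{-1/2}\widehat{\mathbf{var}}[u]^{1/2}$, these pairs therefore contribute
$$-\frac{(1-\varepsilon)^\alpha}{N^2}\sum_{i,j\in I}\xi_{ij}u_{ij}=2(1-\varepsilon)^\alpha\big(\widehat{\mathbf{cov}}(f-f^*,u)-\widehat{\mathbf{cov}}(y-f^*,u)\big).$$
Finally, $|\langle\lambda f^*,u\rangle_K|\le\tau^{-1}\|u\|_K\le\tau^{-1/2}\|u\|_\tau$. The claim now follows from (10). □

*Proof of Theorem 1.* Work on the event (10) and apply Lemma 8 with $R=5C_0$. Put $\zeta=C_0\tau^{-1/2}$, $\Delta_t=f_t-f^*$ and $d_t=\|S^{1/2}\Delta_t\|_K$.

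Suppose $\|\Delta_t\|_K\le R$. We have $\Delta_{t+1}=(\mathrm{Id}-\eta_tH)\Delta_t-\eta_t\mathcal E(f_t)$, where $0\preceq\eta_tH\preceq\mathrm{Id}$ and $\eta_t\|S\|\le3/2$. Since $H$ and $S$ commute,
$$\begin{aligned}\|\Delta_{t+1}\|_K^2&\le\|\Delta_t\|_K^2-\eta_t\langle\Delta_t,H\Delta_t\rangle_K+2\eta_t\zeta d_t+\tfrac32\eta_t\zeta^2\\&\le\Big(1+\frac{\eta_t}{s_T}\Big)\|\Delta_t\|_K^2-\frac{\eta_t}2d_t^2+4\eta_t\zeta^2.\end{aligned}\tag{11}$$
Because $d_t^2\ge\|\Delta_t\|_K^2/\tau$ and $\|\Delta_1\|_K\le1$, induction gives
$$\|\Delta_t\|_K^2\le8C_0^2\prod_{j<t}\Big(1+\frac{\eta_j}{s_T}\Big)\le8eC_0^2\le R^2,\qquad t\le T+1.$$
Summing (11) now yields $\frac12\sum_{t\le T}\eta_td_t^2\le1+R^2+4s_T\zeta^2$. As $s_T\ge\tau$, some $t\le T$ satisfies $d_t^2\le C/\tau$.

To pass to the last iterate, integrate the identity of Lemma 8 along the segment from $f^*$ to $f_j$. For $j\le T+1$ this gives
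$$\tfrac12d_j^2-\frac{R^2}{2\tau}-\zeta d_j\le\mathcal J(f_j)-\mathcal J(f^*)\le\tfrac12d_j^2+\zeta d_j.$$
By Lemma 4, $\mathcal J(f_{T+1})\le\mathcal J(f_t)$. Hence $d_{T+1}^2\le C/\tau$, and (10) gives $\mathbf{var}[\Delta_{T+1}]\le C/\tau$.

The interval for $h$ in (6) is nonempty exactly when $\tau\le(C_1\varepsilon^\alpha)^{-4/(3+r)}$. This proves (7). □

## 4 Lower bounds for the error under remote outliers

We first separate the two groups of points. Let $\mathcal R_I$ and $\mathcal R_O$ be the risk (1) computed from the regular points alone and from the outliers alone. Let $\mathcal R^\infty$ be the risk of the whole sample with $G_{ij}$ replaced by zero for all mixed pairs.

**Lemma 9.** *Up to a term independent of $f$,*
$$\mathcal R^\infty(f)=(1-\varepsilon)^\alpha\mathcal R_I(f)+\varepsilon^\alpha\mathcal R_O(f).\tag{12}$$
*If the outliers are $A$-remote with $A\ge4$, and if $\|f\|_\infty\le A/8$ and $h\le A^{3/4}$, then*
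$$|\mathcal R(f)-\mathcal R^\infty(f)|\le mA^{3/2}e^{-\sqrt A/8}\min\{1,h^2\}.\tag{13}$$

*Proof.* The identity $\Psi(ap)=\Psi(a)+a^{\alpha-1}\Psi(p)$ gives (12). In the second statement, mixed pairs have $|\xi_{ij}|\ge A/2$, so each $p_i$ changes by at most $e^{-\sqrt A/8}$. Also $|\Psi'|\le m$ on $[1/m,1]$, and $h^2\le A^{3/2}\min\{1,h^2\}$. □

The next lemma expands the risk of one group at zero, uniformly in $h$.

**Lemma 10.** *Let $J$ be $I$ or $O$. Suppose that distinct response values in $J$ differ by at least $1/2$, and that each has relative frequency at least $1/5$ in $J$. Then for all $h>0$ and $f\in\mathcal H_K$,*
$$\mathcal R_J(f)-\mathcal R_J(0)\ge\langle\nabla\mathcal R_J(0),f\rangle_K+c\,\mathcal T_J(f)-C\min\{1,h^2\}\,\hat{\mathbf E}_J(f-\mathbf Ef)^2,$$
*where $c,C>0$ depend only on $\alpha$ and*
$$\mathcal T_J(f)=\frac1{|J|^2}\sum_{i,j\in J:\ y_i=y_j}\min\{h^2,f_{ij}^2\}.$$

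*Proof.* Let $\gamma(v)=e^{-v^2/(2h^2)}$. For $|y|\ge1/2$ and all $v$,
$$|\gamma(y-v)-\gamma(y)|^2+|\gamma(y-v)-\gamma(y)+\gamma'(y)v|\le C\min\{1,h^{-2}\}v^2.\tag{14}$$
The bound $Ch^{-2}v^2$ follows from $|\gamma'|\le h^{-1}$ and $|\gamma''|\le h^{-2}$. For the bound $Cv^2$, note that $\gamma'$ and $\gamma''$ are bounded outside $(-\frac14,\frac14)$ uniformly in $h$. Use Taylor's formula if $|v|\le\frac14$, and $0\le\gamma\le1$ otherwise.

Let $p_i(f)$ be computed within $J$, and write $p_i(f)=\tilde p_i-b_i$ with
$$b_i=\frac1{|J|}\sum_{j\in J:\ y_j=y_i}\big(1-\gamma(f_{ij})\big).$$
Both $\tilde p_i$ and $p_i(0)$ lie in $[\frac15,1]$, and $0\le b_i\le\tilde p_i$. Thus
$$\Psi(p_i(f))-\Psi(\tilde p_i)\ge\int_{\tilde p_i-b_i/2}^{\tilde p_i}u^{\alpha-2}du\ge cb_i.$$
Since $h^2(1-\gamma(v))\ge\frac14\min\{h^2,v^2\}$, these differences produce the term $c\,\mathcal T_J(f)$.

Taylor's formula for $\Psi$ on $[\frac15,1]$ and (14) give
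$$\Psi(\tilde p_i)-\Psi(p_i(0))\ge-\frac{\Psi'(p_i(0))}{|J|}\sum_{j\in J}\gamma'(y_i-y_j)f_{ij}-\frac{C\min\{1,h^{-2}\}}{|J|}\sum_{j\in J}f_{ij}^2,$$
where we used $\gamma'(0)=0$. Multiply by $h^2$ and average over $i$. The first term becomes $\langle\nabla\mathcal R_J(0),f\rangle_K$, and $|J|^{-2}\sum f_{ij}^2\le2\hat{\mathbf E}_J(f-\mathbf Ef)^2$. □

Our regular responses will take three values. For a probability vector $P=(P_{-1},P_0,P_1)$ with positive entries, $0<g\le1$ and $v\in\{-1,0,1\}$, define
$$\pi_v=\sum_{v'}P_{v'}g^{(v-v')^2},\qquad a_v=\pi_v^{\alpha-2},\qquad\psi(v)=\sum_{v'}P_{v'}(a_v+a_{v'})g^{(v-v')^2}(v-v').$$
The following inequality fixes the direction of the bias for all bandwidths and all orders $\alpha\ge1$.

**Lemma 11.** *There are a neighborhood of $P^\circ=(\frac12,\frac14,\frac14)$ and constants $c,C>0$, depending only on $\alpha$, such that for all $P$ in this neighborhood and $0<g\le1$,*
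$$\min_vP_v\ge\tfrac15,\qquad|\psi(v)|\le Cg,\qquad\psi(1)-2\psi(0)+\psi(-1)\le-cg(1-g).$$

*Proof.* Only the last inequality needs proof. With $\nu=P_{-1}-P_1$, its left side equals $gF(P,g)$, where
$$F(P,g)=(1-\nu+2\nu g^3)a_1-2\nu a_0-(1+\nu-2\nu g^3)a_{-1}.$$
At $P^\circ$ we have $\nu=\frac14$ and
$$4\pi_1=1+g+2g^4,\qquad4\pi_0=1+3g,\qquad4\pi_{-1}=2+g+g^4.$$
The smallest of these is $\pi_1$. Since $\alpha\ge1$, it follows that $a_v/a_1\ge\pi_1/\pi_v$. Therefore
$$\frac{4F(P^\circ,g)}{a_1}\le-4(1-g^3)+\frac{4g(1-g^3)}{1+3g}+\frac{(5-2g^3)(1-g^4)}{2+g+g^4}\le\Big(-4+1+\frac52\Big)(1-g^3),$$
where we used $1-g^4\le(1-g^3)(1+g/2)$. Hence $F(P^\circ,g)\le-c(1-g)$.

The function $F$ is smooth for $\min_vP_v\ge\frac15$ and $0\le g\le1$, and $F(P,1)=0$ for all $P$. So $F/(1-g)$ extends continuously to this compact set. By uniform continuity, the inequality persists near $P^\circ$ with a smaller constant. □

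We also need a standard consequence of the matrix Chernoff inequality.

**Lemma 12.** *Let $\Phi_1,\dots,\Phi_l$, $l\le m$, be independent copies of a random element $\Phi$ of $\mathcal H_K$ with $\|\Phi\|_K\le2$. There is an absolute constant $C$ such that, with probability at least $1-1/m$, all $u\in\mathcal H_K$ satisfy*
$$\frac1l\sum_{i=1}^l\langle u,\Phi_i\rangle_K^2\le2\mathbf E\langle u,\Phi\rangle_K^2+\frac{C\log m}l\|u\|_K^2.$$

*Proof.* Let $Z_i$ be independent positive semidefinite matrices with $\|Z_i\|\le b$ and $\mathbf E\sum Z_i\preceq M$, where $\|M\|\ge b$. By [20, Theorem 7.2.1],
$$\Pr\Big\{\Big\|\sum Z_i\Big\|\ge2\|M\|\Big\}\le\frac{2\operatorname{tr}M}{\|M\|}\Big(\frac e4\Big)^{\|M\|/b}.$$
In finite dimension, take $Z_i=v_i\otimes v_i$ with $v_i=(\mathbf E[\Phi\otimes\Phi]+\kappa\,\mathrm{Id})^{-1/2}\Phi_i$, $\kappa=C'(\log m)/l$ and $b=4/\kappa$. Obtain $M$ from $\mathbf E\sum Z_i$ by raising its largest eigenvalue to $l$. Then $\operatorname{tr}M\le l(1+b)$, and the probability is at most $1/m$ for a large absolute constant $C'$. The bound does not involve the dimension, so it extends to $\mathcal H_K$ through an increasing sequence of finite dimensional subspaces. □

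We now describe the construction. Fix $0\le r\le2$ and $0<c_*\le1$. With constants $0<d\le1\le\Gamma$ to be chosen, define $\sigma$ and $D$ by
$$\sigma^{\frac{3+r}2}=\frac d\Gamma\varepsilon^\alpha,\qquad D=\frac d{\sqrt\sigma}.\tag{15}$$
Thus $\sigma^2$ is a constant multiple of $\omega_r$, and $\varepsilon^\alpha D\sigma^{-r/2}=\Gamma\sigma$. Suppose we are given $f^*\in\mathcal H_K$ and measurable sets $U_+,U_-,U\subset\mathcal X$ with
$$\begin{gathered}\|f^*\|_K\le\tfrac18,\qquad\mathbf E(f^*)^2\le\sigma^2,\\ \rho_{\mathcal X}(U_\pm)\ge c_*,\qquad\inf_{U_+}f^*-\sup_{U_-}f^*\ge c_*\sigma,\\ \rho_{\mathcal X}(U)\ge c_*\sigma^r,\qquad\inf_Uf^*-\mathbf Ef^*\ge c_*\sigma^{1-r/2}.\end{gathered}\tag{16}$$
Put
$$\phi=c_*\Big(\frac{\mathbf 1_{U_+}}{\rho_{\mathcal X}(U_+)}-\frac{\mathbf 1_{U_-}}{\rho_{\mathcal X}(U_-)}\Big).$$
Then $|\phi|\le1$, $\mathbf E\phi=0$ and $\mathbf{cov}(\phi,f^*)\ge c_*^2\sigma$.

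*Regular points.* Let $Y=W/2+1/8$, where, given $X=x$, the variable $W$ takes the values $-1,0,1$ with probabilities
$$\frac12+\frac{\phi(x)}{16}-f^*(x),\qquad\frac14-\frac{\phi(x)}8,\qquad\frac14+\frac{\phi(x)}{16}+f^*(x).\tag{17}$$
This defines a measure $\rho$ with $|Y|\le1$ and regression function $f^*$.

*Outliers.* Let $Q$ be $\rho_{\mathcal X}$ conditioned on $U$. Split $O$ into sets $O_1$ and $O_2$ of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Independently of each other and of the regular points, take
$$x_i\sim Q,\quad y_i=-A-D\quad(i\in O_1),\qquad\qquad x_i\sim\rho_{\mathcal X},\quad y_i=-A\quad(i\in O_2).$$
The risk $\mathcal R^\infty$ does not depend on $A$. Finally, put
$$\mathcal N_Q(\tau)=\mathbf E_Q\|\Sigma_\tau^{-1/2}(K_X-\mathbf E_QK_X)\|_K^2,\qquad c_0=c_*^4/512.$$

**Proposition 13.** *There are constants $d,\Gamma,c,C,\varepsilon_0>0$ and $L\ge5$, depending only on $\alpha,r,c_*$, with the following property. Suppose that (16) holds, $k\ge2$, $\varepsilon\le\varepsilon_0$ and $\sigma^{-2}\le\tau_*\le cm/\log m$. Write $M_f=\|f\|_K/\sqrt{\tau_*}$. With probability at least*
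$$1-C\,\frac{1+\mathcal N(\tau_*)+\mathcal N_Q(\tau_*)}{m\sigma^2},$$
*the following hold for all $h>0$ and all $f\in\mathcal H_K$ with $\mathbf{var}[f-f^*]\le c_0\sigma^2$.*

(a) *If $M_f\le L\sigma$, then $\mathcal R^\infty(f)-\mathcal R^\infty(0)\ge\min\{1,h^2\}\sigma^2$ and $\hat{\mathbf E}_Of-\hat{\mathbf E}_If\ge c_*\sigma/8$.*

(b) *If $M_f>L\sigma$, then $\mathcal R^\infty(f)-\mathcal R^\infty(0)\ge-M_f^2/4$.*

*Proof.* We choose $d,\Gamma,L$ first, then a small auxiliary constant $\theta>0$, and finally the constants $c,C,\varepsilon_0$ of the statement. In Steps 2 to 4, the generic constants $c,C$ depend only on $\alpha$ and $c_*$. We write $\bar u=u-\mathbf Eu$.

*Step 1: the sample.* With the stated probability, all $u\in\mathcal H_K$ and $v\in\{-1,0,1\}$ satisfy
$$\big|\hat{\mathbf E}_I[\mathbf 1_{W=v}\bar u]-\mathbf E[\mathbf 1_{W=v}\bar u]\big|\le\theta\sigma\|u\|_{\tau_*},\tag{18}$$
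$$|\hat{\mathbf E}_{O_1}u-\mathbf E_Qu|+|\hat{\mathbf E}_{O_2}u-\mathbf Eu|\le\theta\sigma^{-r/2}\|u\|_{\tau_*},\tag{19}$$
$$\hat{\mathbf E}_I\bar u^2+\varepsilon^\alpha\hat{\mathbf E}_O\bar u^2\le3\,\mathbf{var}[u]+\theta M_u^2.\tag{20}$$

To see this, write $\bar u(x)=\langle\Sigma_{\tau_*}^{1/2}u,\Sigma_{\tau_*}^{-1/2}(K_x-\mu)\rangle_K$ and use Chebyshev's inequality in $\mathcal H_K$. The failure probability of (18) is at most $3\mathcal N(\tau_*)/(N\theta^2\sigma^2)$. That of (19) is at most a constant times $(\mathcal N(\tau_*)+\mathcal N_Q(\tau_*))\sigma^r/(k\theta^2)$, and $k\ge m\varepsilon^\alpha\ge m\sigma^{2+r}$ by (15).

For (20), apply Lemma 12 with $\Phi=K_X-\mu$ to each of $I,O_1,O_2$. We have $\mathbf E_Q\bar u^2\le\mathbf{var}[u]/(c_*\sigma^r)$, and $\varepsilon^\alpha\sigma^{-r}=(\Gamma/d)\sigma^{(3-r)/2}$ is as small as we wish when $\varepsilon_0$ is small. Since $\varepsilon^\alpha/k\le1/m$, the remaining terms are at most a constant times $(\log m)\|u\|_K^2/m$. This is at most $\theta M_u^2$ by the restriction on $\tau_*$.

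At the cost of a further probability $O(1/m)$, we may assume two more facts. First, the empirical law $P$ of $W$ lies in the neighborhood of Lemma 11, because each coordinate of its mean is within $\sigma$ of $P^\circ$. Second, each of the two sets
$$I_\pm=\{i\in I:W_i=-1,\ x_i\in U_\pm\}$$
has at least $c_*N/4$ elements, because the corresponding events have probability at least $5c_*/16$. We also take $\varepsilon_0$ so small that $D\ge1$. Lemma 10 then applies to both $I$ and $O$.

*Step 2: the linear terms.* Let $\mathbf{var}[f-f^*]\le c_0\sigma^2$. By (16) and the Cauchy–Schwarz inequality,
$$\mathbf{var}[f]\le4\sigma^2,\qquad\mathbf{cov}(\phi,f)\ge\tfrac12c_*^2\sigma,\qquad\mathbf E_Qf-\mathbf Ef\ge\tfrac12c_*\sigma^{1-r/2}.\tag{21}$$
In particular, $\|f\|_{\tau_*}\le2\sigma+M_f$.

Take $g=e^{-1/(8h^2)}$ in Lemma 11. Formula (2) and the identity $\sum_vP_v\psi(v)=0$ give
$$\langle\nabla\mathcal R_I(0),f\rangle_K=-\frac12\sum_v\psi(v)\,\hat{\mathbf E}_I[\mathbf 1_{W=v}\bar f].$$
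By (17),
$$\sum_v\psi(v)\,\mathbf E[\mathbf 1_{W=v}\bar f]=\frac{\psi(1)-2\psi(0)+\psi(-1)}{16}\,\mathbf{cov}(\phi,f)+\big(\psi(1)-\psi(-1)\big)\mathbf{cov}(f^*,f).$$
Using Lemma 11, (18), (21) and $g\le8\min\{1,h^2\}$, we obtain
$$\langle\nabla\mathcal R_I(0),f\rangle_K\ge cg(1-g)\sigma-C\min\{1,h^2\}\big(\sigma^2+\theta\sigma\|f\|_{\tau_*}\big).\tag{22}$$

For the outliers, (2) gives
$$\langle\nabla\mathcal R_O(0),f\rangle_K=b_hDe^{-D^2/(2h^2)}\big(\hat{\mathbf E}_{O_1}f-\hat{\mathbf E}_{O_2}f\big).$$
Here $c\le b_h\le C$, because both response values have frequency at least $1/3$ in $O$. By (15), (19) and (21),
$$\varepsilon^\alpha\langle\nabla\mathcal R_O(0),f\rangle_K\ge b_h\Gamma\sigma e^{-D^2/(2h^2)}\big(\tfrac12c_*\sigma-\theta\|f\|_{\tau_*}\big).\tag{23}$$

*Step 3: proof of (a).* Let $M_f\le L\sigma$. Take $\theta$ so small that $\theta(L+2)\le c_*/32$ and $\theta(L+1)^2\le c_0$. Then $\theta\|f\|_{\tau_*}\le c_*\sigma/32$. From (18), (19) and (21),
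$$\hat{\mathbf E}_Of-\hat{\mathbf E}_If\ge\Big(\frac14-\frac1{32}-\frac3{32}\Big)c_*\sigma^{1-r/2}\ge\frac{c_*\sigma}8.$$

Put $u=f-f^*$. As $\tau_*\ge\sigma^{-2}$, we have $M_u\le(L+1)\sigma$, so (20) gives $\hat{\mathbf E}_I\bar u^2\le4c_0\sigma^2$. Hence at most $c_*N/8$ regular points have $|\bar u(x_i)|>c_*\sigma/4$. After removing them, each of $I_+$ and $I_-$ retains at least $c_*N/8$ points. For the remaining $i\in I_+$ and $j\in I_-$ we have $y_i=y_j$ and $f_{ij}\ge c_*\sigma/2$. Therefore $\mathcal T_I(f)\ge c\min\{h^2,\sigma^2\}$.

Combining this with (12), Lemma 10, (20), (22) and (23) gives
$$\begin{aligned}\mathcal R^\infty(f)-\mathcal R^\infty(0)\ge{}&c_2\Big[\min\{h^2,\sigma^2\}+g(1-g)\sigma+\Gamma e^{-D^2/(2h^2)}\sigma^2\Big]\\&-C_2\min\{1,h^2\}\sigma^2,\end{aligned}\tag{24}$$
where $0<c_2\le1\le C_2$ depend only on $\alpha$ and $c_*$. The three positive terms come from tied responses, from the asymmetry of the noise, and from the outliers.

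We check that, for each $h$, one of them is at least twice the negative term. Let $h_1^2=c_2/(2C_2)$, and take $\varepsilon_0$ so small that $\sigma\le h_1$.

- If $h\le h_1$, then $h^2\sigma^2\le h_1^2\min\{h^2,\sigma^2\}$, so the first term suffices.
- If $h_1\le h\le D$, then $g\ge e^{-1/(8h_1^2)}$ and $1-g\ge1/(16D^2)=\sigma/(16d^2)$. The second term suffices once $d$ is small.
- If $h\ge D$, the third term suffices once $\Gamma\ge2e^{1/2}C_2/c_2$.

This fixes $d$ and $\Gamma$, independently of $L$ and $\theta$, and proves (a).

*Step 4: proof of (b).* Let $M_f>L\sigma$, so that $\|f\|_{\tau_*}\le2M_f$. Use (12), Lemma 10, (20), (22) and (23) again, and discard the positive terms. This gives
$$\mathcal R^\infty(f)-\mathcal R^\infty(0)\ge-C\big(L^{-2}+\Gamma\theta\big)M_f^2.$$
Choosing $L$ large and then $\theta$ small proves (b). □

We can now prove the two lower bounds.

*Proof of Theorem 2.* Take $c_*=1/32$, and take $\varepsilon_0$ so small that $\sigma^r\le1/2$. Let $\mathcal X=\{-1,0,1\}$, with mass $\sigma^r$ at $0$ and mass $(1-\sigma^r)/2$ at each of $\pm1$. Define
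$$K(x,x')=xx'+\sigma^{2-r}\mathbf 1_{x=x'=0}.$$
Up to an additive constant, every function on $\mathcal X$ has the form $u(x)=ax+b\mathbf 1_{x=0}\in\mathcal H_K$. For such $u$,
$$\|u\|_K^2=a^2+\sigma^{r-2}b^2,\qquad\mathbf{var}[u]\ge\tfrac12(a^2+\sigma^rb^2)\ge\tfrac12\sigma^2\|u\|_K^2.\tag{25}$$
The space has dimension two, so (4) holds with $c_q=2$. Treating $\tau\ge\sigma^{-2}$ and $\tau\le\sigma^{-2}$ separately, we find
$$b^2\le\min\{2\sigma^{-r}\mathbf{var}[u],\ \sigma^{2-r}\|u\|_K^2\}\le2\tau^{r/2}\|u\|_\tau^2.$$
Since $a^2\le2\mathbf{var}[u]$ and $\|u-\mathbf Eu\|_\infty\le|a|+|b|$, condition (5) holds with $c_r=8$.

The conditions (16) hold for
$$f^*(x)=\tfrac1{16}\big(\sigma x+\sigma^{1-r/2}\mathbf 1_{x=0}\big),\qquad U_\pm=\{\pm1\},\qquad U=\{0\}.$$
Apply Proposition 13 with $\tau_*=\sigma^{-2}$, which is allowed because $m\omega_r\ge C\log m$. Here $\mathcal N\le2$ and $\mathcal N_Q=0$, so its event has the required probability.

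On this event, let $\mathbf{var}[f-f^*]\le c_0\sigma^2$. After subtracting a constant, $f\in\mathcal H_K$, and $\|f\|_K\le3$ by (21) and (25). So part (a) applies. We must show that $\mathcal R(f)>\mathcal R(0)$ for all $h>0$ when $A$ is large. For $h\le A^{3/4}$ this follows from part (a) and (13).

Let $h>A^{3/4}$ and put $\kappa=e^{-A^2/(2h^2)}$. By (2),
$$\mathcal R(f)-\mathcal R(0)=-\int_0^1\sum_{i,j}w_{ij}(vf)\,\xi_{ij}(vf)\,f_{ij}\,dv.\tag{26}$$
Let $A\to\infty$ with $m$ and $k$ fixed. The following estimates are uniform in $h$, $v$, $f$ and the sample. Within each group, $\xi_{ij}=O(1)$ and $G_{ij}=1+o(1)$. For $i\in O$ and $j\in I$, we have $\xi_{ij}=-A+O(1)$ and $G_{ij}=\kappa(1+o(1))$, since $A/h^2\to0$. Up to factors $1+o(1)$, the number $p_i$ therefore equals $\varepsilon+(1-\varepsilon)\kappa$ on $O$ and $1-\varepsilon+\varepsilon\kappa$ on $I$. Hence the mixed pairs contribute to (26)
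$$b\,A\kappa\big(\hat{\mathbf E}_Of-\hat{\mathbf E}_If+o(1)\big),$$
where $b$ lies between two positive numbers depending only on $\varepsilon$ and $\alpha$. By part (a), this contribution is positive for large $A$.

If $\kappa\ge A^{-1/2}$, it tends to infinity, while the other pairs contribute $O(1)$. If $\kappa<A^{-1/2}$, the other pairs contribute $\mathcal R^\infty(f)-\mathcal R^\infty(0)+o(1)\ge\sigma^2+o(1)$. In both cases (26) is positive for large $A$.

Thus $\mathcal R(f)\le\mathcal R(0)$ for some $h$ forces $\mathbf{var}[f-f^*]>c_0\sigma^2$, which is (8). The statement about the iterates follows from (9). □

*Proof of Theorem 3.* We first verify (16), with $c_*$ independent of $\sigma$ for all small $\sigma$.

In case (i), choose $f_0$ with $\|f_0\|_K=1$ and $\mathbf{var}[f_0]>0$. Choose $a>0$ such that $U=U_+=\{f_0\ge\mathbf Ef_0+a\}$ has positive measure, and let $U_-=\{f_0\le\mathbf Ef_0\}$. Then $f^*=\sigma f_0$ satisfies (16) with $r=0$. Moreover, $\mathcal N_Q(\tau)\le\mathcal N(\tau)/\rho_{\mathcal X}(U)$.

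In case (ii), let $0\le\chi\le1$ be smooth, equal to $1$ on the unit ball and supported in the ball of radius $2$. Let $x_0$ be the center of the cube, let $x^{(1)}$ be the first coordinate of $x$, and put $\ell=\sigma^{1/s}$. Then $\ell^n=\sigma^q$ and $\ell^{s-n/2}=\sigma^{1-q/2}$. Take
$$f^*(x)=a\Big[\sigma(2x^{(1)}-1)+\sigma^{1-q/2}\chi\Big(\frac{x-x_0}\ell\Big)\Big].$$
By scaling, the bracket has $H^s$ norm $O(1)$ and $L^2$ norm $O(\sigma)$. For a small fixed $a>0$, the conditions (16) therefore hold with
$$U_+=\{x^{(1)}\ge\tfrac34\},\qquad U_-=\{x^{(1)}\le\tfrac14\},\qquad U=\{|x-x_0|\le\ell\}.$$
By (5), $\mathcal N_Q(\tau)\le c_r\tau^{q/2}$.

In both cases $\mathcal N(\tau)+\mathcal N_Q(\tau)\le C\tau^{q/2}$. Apply Proposition 13 with $\tau_*=\bar\tau\omega_r/\sigma^2$. This is a constant multiple of $\bar\tau$, and $\tau_*\ge\max\{\bar\tau,\sigma^{-2}\}$. The event of the proposition thus has the required probability.

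On this event, let $f=f_{T+1}$ be an iterate with $\tau\le\bar\tau$ and $h\le A^{3/4}$. By (9),
$$\mathcal R(f)-\mathcal R(0)+\tfrac12M_f^2\le0.\tag{27}$$
Since $0\le\mathcal R\le h^2\log m$, we get $\|f\|_K^2\le2\tau_*A^{3/2}\log m$. Hence $\|f\|_\infty\le A/8$ for large $A$, and (13) applies to both $f$ and $0$.

Suppose $\mathbf{var}[f-f^*]\le c_0\sigma^2$. Whichever part of Proposition 13 applies, we obtain
$$\mathcal R^\infty(f)-\mathcal R^\infty(0)+\tfrac12M_f^2\ge\min\{1,h^2\}\sigma^2.$$
Together with (13), this contradicts (27) as soon as $2mA^{3/2}e^{-\sqrt A/8}<\sigma^2$. So $\mathbf{var}[f-f^*]>c_0\sigma^2$, which proves (8). □
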